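# LIMITS OF LOCAL PREDICTION OF A STATIONARY SPATIAL PROCESS FROM A SYSTEMATIC SAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary process with a spectral density is observed on the grid of mesh $1/m$ in $[0,1]^d$, and is predicted in each cell from a window whose width is a fixed number of meshes. If the density has a moment of order greater than one, we show that no linear predictor of this kind whose weight functions stay in a compact subset of $L^2$ is asymptotically as good as kriging. The restriction on the weights is not needed for radially decreasing densities, and the order one cannot be lowered. In contrast, along $m=2^j$ we give processes with any prescribed number of derivatives for which such a predictor is asymptotically optimal. For $d=1$ and doubling spectral tails, we find the fastest exponential rate at which the loss of efficiency can decrease with the size of the window.

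**Key words:** spatial process, systematic sampling, asymptotic optimality, screening effect, spectral density.

## 1 Introduction and Results

Let $X(t)$, $t\in\mathbb R^d$, be a real, centered, weakly stationary process with a nonzero spectral density $\phi_X$. It is observed at the sites $k/m$, $k\in\{0,\dots,m\}^d$, and a predictor $\hat X$ is judged by
$$IMSE=\int_{[0,1]^d}E(X(t)-\hat X(t))^2dt.$$
We write $I_\infty(m)$ for the IMSE of kriging, the best linear predictor from all the sites. Benhenni (2001) replaced kriging by Lagrange and Newton formulae that use a few sites around each cell. His assumption is equivalent to
$$\int_{\mathbb R^d}|\omega|^s\phi_X(\omega)d\omega<\infty\tag{1}$$
with $s=4q$, $q$ a positive integer. He obtained the exact order $m^{-4q}$ and asked whether his predictors are asymptotically optimal, that is, whether $IMSE/I_\infty(m)\to1$. These particular formulae are not, since a formula of higher order has error $o(m^{-4q})$ by (5) below and dominated convergence. We ask whether any local formula can be optimal, even one tuned to the process, and how close it can come.

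A predictor has *radius* $r$ if, on each cell,
$$\hat X\Big(\frac{k+u}m\Big)=\sum_{j\in J_r}c_{m,k,j}(u)X\Big(\frac{k+j}m\Big),\qquad u\in[0,1)^d,\quad J_r=\{1-r,\dots,r\}^d,$$
where sites outside the cube get weight zero. Let $I_r(m)$ be the least IMSE of such a predictor. A sequence of predictors is *stable* if all the functions $c_{m,k,j}$ lie in one compact subset of $L^2([0,1]^d)$. The weights may depend on $m$, on the cell and on $\phi_X$. Benhenni's formulae, with stencils shifted inwards at the boundary, are stable, as is any rule built from finitely many square integrable weight functions.

Su and Cambanis (1993) proved that linear interpolation is asymptotically optimal for processes on the line that are locally like Brownian motion; these do not satisfy (1) with $s>1$. For regularly varying densities, Stein (2002) showed that the loss from using a window vanishes when first $m$ and then $r$ tend to infinity. Stein (2011) studied when finitely many close sites screen out sites at a fixed distance. Exponential screening is known for cardinal splines (Schoenberg, 1973) and for Green's functions of elliptic operators (Schäfer, Sullivan and Owhadi, 2021). We know of no earlier lower bound on the loss that holds for all densities satisfying a moment condition.

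Call a set of integers $\mathcal M=\{m_1<m_2<\cdots\}$ *nonlacunary* if $m_{i+1}/m_i\to1$. Examples are the positive integers and the numbers $2^i3^j$.

**Theorem 1.** Let $d,r\ge1$, let $\mathcal M$ be nonlacunary, and suppose that (1) holds for some $s>1$.

(i) Every stable sequence of predictors of radius $r$ satisfies
$$\limsup_{m\to\infty,\ m\in\mathcal M}\frac{IMSE}{I_\infty(m)}>1.$$

(ii) If $\phi_X$ lies between two positive multiples of a nonincreasing function of $|\omega|$, the same inequality holds with $I_r(m)$ in place of $IMSE$.

We do not know whether (ii) holds without the extra condition on $\phi_X$.

**Example.** The triangular covariance $\prod_i(1-|t_i|)_+$ satisfies (1) for all $s<1$. For this covariance multilinear interpolation, which is Benhenni's first predictor, equals kriging for every $m$ (see the proof of theorem 2). Thus the threshold $1$ cannot be lowered.

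Nor can the condition on $\mathcal M$ be dropped, however large $s$ is.

**Theorem 2.** For all $d,q\ge1$ there are a process satisfying (1) with $s=4q$, an integer $r$, and a stable sequence of predictors of radius $r$ with the following property. For all large $m$ of the form $2^j$, the predictor equals kriging on every cell at distance at least $r/m$ from the boundary, and
$$\frac{IMSE}{I_\infty(m)}=1+O(1/m).$$

By theorem 1, the same process has no stable, asymptotically optimal predictor of fixed radius along $m=2^i3^j$. Its covariance is a product of autocorrelations of a scaling function of Daubechies (1988). These autocorrelations are known to be the fundamental functions of iterated Lagrange interpolation; see Saito and Beylkin (1993).

For $d=1$ we can say how small the loss
$$\Delta_r=\limsup_{m\to\infty}\frac{I_r(m)}{I_\infty(m)}-1$$
can be for large windows. For an integer $N\ge2$ put $S_N(x)=\sum_{k\in\mathbb Z}(x+k)^{-2N}$. Let $y_N$ be the least $y>0$ with $S_N((1+iy)/2)=0$, and let $\lambda_N=e^{-\pi y_N}$. This is the decay rate of the cardinal spline of degree $2N-1$. For instance $\lambda_2=2-\sqrt3$ and $\lambda_3=0.4305\ldots$

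**Theorem 3.** Let $d=1$ and $N\ge2$. Suppose that (1) holds for some $s>2N-3$ and that, for some $c_0>0$,
$$\int_{|\omega|>2b}\phi_X(\omega)d\omega\ge c_0\int_{|\omega|>b}\phi_X(\omega)d\omega\qquad\text{for all }b>0.\tag{2}$$
Then
$$\limsup_{r\to\infty}\Delta_r^{1/r}\ge\lambda_N^2 .$$
The Matérn density $(1+\omega^2)^{-N}$ satisfies these assumptions and gives equality.

Taking $N=2q+1$ gives the best rate under Benhenni's assumption.

**Corollary.** Among processes on the line satisfying (2), and (1) with $s=4q$, the minimum of $\limsup_r\Delta_r^{1/r}$ is $\lambda_{2q+1}^2$.

To prove theorem 1 we rescale the spectral measure and obtain a limit for which kriging is exactly local at almost every mesh. Either this limit has no aliasing, or on some affine subspace it has a density which is the reciprocal of a product of linear factors. The complex zeros of $S_N$ exclude the second case. The choice of scales borrows the idea of Pólya peaks (Drasin and Shea, 1972).

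## 2 Proofs

Let $\mu$ be the image of $\phi_X(\omega)d\omega$ under $\omega\mapsto\xi=\omega/2\pi$, and put $F(b)=\mu(|\xi|>b)$. The letters $c,C$ denote positive constants that may vary.

We encode the weights of one cell by a *kernel* $L$, defined by $L(u-j)=c_j(u)$. A kernel of radius $r$ is a function in $L^2$ supported in $[-r,r]^d$. Complex kernels may be allowed, since taking real parts does not increase the error. Put $\hat L(x)=\int L(v)e^{-2\pi iv\cdot x}dv$. Parseval's identity gives the error kernel of Blu and Unser (1999):
$$K_L(x)=\int_{[0,1]^d}\Big|e^{2\pi iu\cdot x}-\sum_jL(u-j)e^{2\pi ij\cdot x}\Big|^2du=|1-\hat L(x)|^2+\sum_{k\ne0}|\hat L(x+k)|^2.\tag{3}$$
Write $Q(L;\nu,a)=\int K_L(\xi/a)\nu(d\xi)$. The mean squared error averaged over the cell is $Q(L;\mu,m)$.

For a measure $\nu$ let $\Pi_a=\sum_{k\in\mathbb Z^d}\nu(\cdot+ak)$. When $\Pi_a$ is $\sigma$-finite, let $G_a=d\nu/d\Pi_a\in[0,1]$. The identity $G|1-z|^2+(1-G)|z|^2=G(1-G)+|z-G|^2$ gives
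$$Q(L;\nu,a)=Q^*(\nu,a)+\int|\hat L(\xi/a)-G_a(\xi)|^2d\Pi_a,\qquad Q^*(\nu,a)=\int G_a(1-G_a)d\Pi_a.\tag{4}$$

For $p\ge2$, the *Lagrange rule of order* $p$ is tensor product interpolation at $p$ consecutive nodes per axis, chosen inside the cube so as to include the corners of the cell. It uses finitely many kernels, all of radius $p$. By Taylor's formula each satisfies
$$K_L(x)\le C\eta_p(x),\qquad\eta_p(x)=\min(1,|x|)^{2p}.\tag{5}$$

### Proof of theorem 1

Call a nonzero measure $\nu$ with $\nu(\{0\})=0$ a *tangent* if there are $p\ge2$, $b_n\to\infty$ and $\kappa_n>0$ such that, with $\mu_n=\kappa_n\mu(b_n\,\cdot)$, the finite measures $\eta_p\mu_n$ converge weakly to the finite measure $\eta_p\nu$. Call $a>0$ *admissible* if $\nu(a\mathbb Z^d)=0$. All but countably many $a$ are admissible, and for these $\Pi_a$ is $\sigma$-finite.

**Lemma 1.** Let $\nu$ be a tangent, $a$ admissible, and $m_n/b_n\to a$. Suppose that predictors of radius $r$ satisfy $\limsup_n IMSE/I_\infty(m_n)\le1+\Delta<\infty$. Suppose also that they are stable, or that
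$$\text{no nonzero sum }\sum_{j\in J_r}z_je^{2\pi ij\cdot\xi/a}\text{ vanishes }\nu\text{-a.e.}\tag{6}$$
Then some kernel $L$ of radius $r$ satisfies
$$\int|\hat L(\xi/a)-G_a(\xi)|^2d\Pi_a\le\Delta\,Q^*(\nu,a)<\infty.$$
In the stable case $L$ lies in a compact subset of $L^2$ that depends only on the predictors.

**Proof.** Put $a_n=m_n/b_n$, so that $\kappa_nQ(L;\mu,m_n)=Q(L;\mu_n,a_n)$. Let $L^0$ be a Lagrange kernel of order $p+1$, and let $\sigma(x)=\sum_i\sin^2\pi x_i$. For $\psi\in C_c^\infty$ define a kernel $L'$ by $\hat L'=\hat L^0+\sigma^{p+1}\hat\psi$. Since $K_{L'}\le C\eta_{p+1}$, weak convergence gives $Q(L';\mu_n,a_n)\to Q(L';\nu,a)<\infty$.

Use $L'$ on the cells where its window fits in the cube, and the Lagrange rule of order $p$ on the remaining fraction $O(1/m_n)$ of the cells. This shows that $\limsup\kappa_nI_\infty(m_n)\le Q(L';\nu,a)$.

The measure $\sigma(\xi/a)^{2p+2}\Pi_a$ is periodic and locally finite, hence tempered. The functions $\hat\psi(\xi/a)$ are therefore dense in its $L^2$ space. As $a$ is admissible, the functions $(\sigma^{p+1}\hat\psi)(\xi/a)$ are dense in $L^2(\Pi_a)$. Minimizing (4) over $\psi$, we get
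$$\limsup\kappa_nI_\infty(m_n)\le Q^*(\nu,a)<\infty.$$

Now let $L_n$ be the kernel of the given predictor on a cell where its error is least. Then
$$\limsup Q(L_n;\mu_n,a_n)\le(1+\Delta)Q^*(\nu,a).$$
The $L_n$ are bounded in $L^2$. This is clear in the stable case. Under (6), finite dimensionality provides $\chi\in C_c(\mathbb R^d\setminus\{0\})$ with $0\le\chi\le1$ for which the form $\int|\sum z_je^{2\pi ij\cdot\xi/a}|^2\chi\,d\nu$ is positive definite. The corresponding forms for $(\mu_n,a_n)$ converge to it, so (3) gives $\|L_n\|_2^2\le C(1+Q(L_n;\mu_n,a_n))$.

Let $L$ be a weak limit of a subsequence. Along it $\hat L_n\to\hat L$ locally uniformly. Truncate the series in (3), insert a cutoff $\chi$, pass to the limit, and remove both truncations. We obtain $Q(L;\nu,a)\le(1+\Delta)Q^*(\nu,a)$, and (4) finishes the proof. ∎

**Lemma 2.** For $N\ge2$ the number $y_N$ exists, and
$$\tan\frac{\pi}{4N}<y_N<\tan\frac{\pi}{4(N-1)}.$$
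In particular $\lambda_N$ increases with $N$.

**Proof.** The value $S_N((1+iy)/2)$ is a positive multiple of $\operatorname{Re}\sum_{k\ge0}(2k+1+iy)^{-2N}$. For $0\le y\le\tan(\pi/4N)$ all terms have nonnegative real part, and those with $k\ge1$ have positive real part.

At $y=\tan(\pi/(4N-4))\le1$, the real part of the first term divided by its modulus is $-\sin(\pi/(2N-2))\le-1/(N-1)$. Relative to that modulus, the other terms contribute at most
$$\sum_{k\ge1}\Big(\frac2{(2k+1)^2}\Big)^N<(2/9)^{N-1}<\frac1{N-1}.$$
So the sum is negative there. ∎

**Lemma 3.** Let $f\ge0$ be a finite measurable function on $\mathbb R^d$, not a.e. zero, such that $|x|f(x)$ is integrable outside some ball. Put $\Phi_a=\sum_kf(\cdot+ak)$ and $A=(a_0+\mathbb Q)\cap(0,\infty)$, where $a_0$ is real. Then one cannot have
$$f(x)=g_a(x/a)\Phi_a(x)\quad\text{a.e., for every }a\in A,$$
where the $g_a$ are Fourier transforms of finite complex measures carried by one fixed ball.

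**Proof.** Suppose that this holds, and write $G_a(z)=g_a(z/a)$. These entire functions are nonzero, so $\{f>0\}=\{\Phi_a>0\}$ up to null sets. This set is invariant under $a\mathbb Z^d$ for all $a\in A$, hence under $\mathbb Q^d$. Therefore $f>0$ a.e. With $B=1/f$,
$$G_aB\ \text{ is }a\mathbb Z^d\text{-periodic}.\tag{7}$$

On $\mathbb R^d$ we have $0\le g_a\le1$ and $\sum_kg_a(x+k)=1$ a.e. The Phragmén–Lindelöf theorem gives $|g_a(z)|\le e^{C|\operatorname{Im}z|}$, with $C$ independent of $a$. Write $g_a=g_a*\hat\psi$, where $\psi\in C_c^\infty$ equals $1$ near the ball and at the origin. Summing under the integral gives
$$\sum_kG_a(z+ak)=1\qquad\text{for all }z\in\mathbb C^d.\tag{8}$$

As $a\to\infty$, $\Phi_a-f\to0$ in $L^1_{loc}$, so $G_a\to1$ locally in measure. By Cauchy's estimates $G_a(z)-G_a(0)=O(1/a)$ on bounded sets. Hence
$$G_a\to1\quad\text{locally uniformly in }\mathbb C^d.\tag{9}$$

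*Step 1: ratios of translates of $B$ are rational.* The limit points of $g_a$ as $a\to\infty$ belong to the class of entire $g$ with $|g(z)|\le e^{C|\operatorname{Im}z|}$ and $g(0)=1$. This class is compact and does not contain $0$. So there is a $D$ such that its members vanish to order at most $D$ at each unit coordinate vector $v$.

Along a sequence on which $g_a$ converges, the largest Taylor coefficient of degree at most $D$ of $z\mapsto g_a(v+z/a)$ has modulus $\gamma_a\ge ca^{-D}$. The remainder is $O(a^{-D-1})$ on bounded sets. Along a subsequence, $g_a(v+z/a)/\gamma_a$ therefore tends to a nonzero real polynomial of degree at most $D$.

Fix $\tau\in\mathbb Q$ and put $a'=a+\tau$. Computing $B(x+a'v)$ from (7) with the periods $a$ and $a'$ gives
$$\frac{B(x+\tau v)}{B(x)}=\frac{G_{a'}(x)}{G_a(x+\tau v)}\cdot\frac{g_a(v+(x+\tau v)/a)}{g_{a'}(v+x/a')}\quad\text{a.e.}$$
Let $a\to\infty$ along a subsequence as above for both $a$ and $a'$, and use (9). Evaluation at one generic point shows that $\gamma_a/\gamma_{a'}$ has a finite nonzero limit. So the left side is a.e. a ratio of polynomials of degree at most $D$. Consequently, for every $y\in\mathbb Q^d$, the function $R_y=B(\cdot+y)/B$ is a.e. a ratio of real polynomials of degree at most $dD$.

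*Step 2: $B$ is a polynomial.* Let $\mathcal P$ be the set of irreducible real polynomials modulo scalars. Translation by $y$ permutes $\mathcal P$ and induces an isometry $T_y$ of $\ell^2(\mathcal P)$. Let $Z_y\in\ell^2(\mathcal P)$ list the exponents in the factorization of $R_y$, so that $\|Z_y\|\le2dD$.

Since $R_{y+y'}=R_{y'}(\cdot+y)R_y$, the maps $Z\mapsto T_yZ+Z_y$ form an isometric action of $\mathbb Q^d$ in which the orbit of $0$ is bounded. The center $Z$ of the smallest ball containing this orbit is fixed, so $Z_y=Z-T_yZ$. Thus $Z$ is constant modulo $1$ on each orbit in $\mathcal P$. These orbits are infinite and $Z$ is square summable. Hence $Z$ is integer valued and finitely supported.

Let $R$ be a rational function with exponents $-Z$. Then $(B/R)(\cdot+y)=\chi(y)B/R$ a.e., with a real constant $\chi(y)$, for every $y\in\mathbb Q^d$. Translation is continuous locally in measure, so this extends to all $y\in\mathbb R^d$ with $\chi$ continuous and multiplicative. After rescaling $R$, we have $B=Re^{\ell}$ a.e. for a real linear form $\ell$. Since $1/B$ is integrable at infinity, $\ell=0$.

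Write $B=U/V$ in lowest terms. If $V$ is not constant, choose $\zeta\in\mathbb C^d$ with $V(\zeta)=0\ne U(\zeta)$. For each $a$ there is a $k$ with $V(\zeta+ak)\ne0$. Clearing denominators in (7) gives $G_a(\zeta)=0$, contrary to (9). So $B$ is a polynomial.

*Step 3: $B$ has only linear factors.* Fix $a\in A$. The function $H=G_aB$ is nonzero, periodic, and entire of exponential type. Let $U$ be an irreducible complex factor of $B$, and let $v$ be a vector at which its top homogeneous part is nonzero.

Two distinct translates $U(\cdot+ak)$ are coprime, so their common zeros have codimension at least two. For almost every $\zeta$, the line $\zeta+\mathbb Cv$ misses all these common zeros and is not contained in $\{H=0\}$. Each translate with $|k|\le T$ has a zero on this line within distance $O(T)$ of $\zeta$, and that point is a zero of $H$. By Jensen's formula there are only $O(T)$ distinct translates with $|k|\le T$.

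It follows that the group $\{k\in\mathbb Z^d:U(\cdot+ak)=U\}$ has rank at least $d-1$. The polynomial $U$ is invariant under the span of this group, so it is a polynomial in one integer linear form. Being irreducible, it has degree one. Hence
$$B(z)=\text{const}\prod_j(v_j\cdot z-\beta_j),\qquad v_j\in\mathbb Z^d\setminus\{0\},\quad\beta_j\in\mathbb C.$$

*Step 4: restriction to a line.* On almost every real line of direction $w\ne0$, the degree of $B$ is $\#\{j:v_j\cdot w\ne0\}$. This degree is even because $B\ge0$, and exceeds $2$ because $|x|/B(x)$ is integrable at infinity. In particular the $v_j$ span $\mathbb R^d$.

Renumber so that $v_1,\dots,v_{d-1}$ are independent, and let $w$ be a primitive integer vector orthogonal to them. Let $\Lambda=\zeta+\mathbb Cw$ be the line on which the first $d-1$ factors vanish (for $d=1$, $\Lambda=\mathbb C$). Take $a>\max_j|v_j\cdot\zeta-\beta_j|$. The $j$th factor then vanishes identically on $\Lambda+ak$ only if it does so on $\Lambda$ and $v_j\cdot k=0$.

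If $k\in\mathbb Z^d\setminus\mathbb Zw$, the order of vanishing of $B$ at $z+ak$ is thus strictly smaller than at $z$, for generic $z\in\Lambda$. By (7), $G_a=0$ on $\Lambda+ak$. So (8) reduces to
$$\sum_{l\in\mathbb Z}h_a(t+al)=1,\qquad h_a(t)=G_a(\zeta+tw),\quad t\in\mathbb C.$$

Let $P(t)$ be the product of the factors with $v_j\cdot w\ne0$, evaluated at $\zeta+tw$. It does not depend on $a$, and its degree is $2N\ge4$. The other factors are invariant under translation by $aw$. Dividing them out of (7) before restricting to $\Lambda$, we see that $Ph_a$ has period $a$. Therefore
$$P(t)h_a(t)\sum_l\frac1{P(t+al)}=1$$
whenever $P$ has no zero on $t+a\mathbb Z$, and the sum cannot vanish at such $t$. But as $a\to\infty$, $a^{2N}\sum_l1/P(a(t+l))$ tends to a nonzero multiple of $S_N(t)$, locally uniformly on $\mathbb C\setminus\mathbb Z$. Lemma 2 and Hurwitz's theorem give a contradiction. ∎

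Tangents need not have densities. The next lemma reduces the general case to Lemma 3.

**Lemma 4.** Let $\nu$ be a tangent with $\int_{|\xi|>1}|\xi|d\nu<\infty$. Suppose that for almost every $a>0$ there is a kernel $L_a$ of radius $r$ with $\nu=\hat L_a(\cdot/a)\Pi_a$. Then, for almost every $a$, $\nu$ is singular to each $\nu(\cdot+ak)$ with $k\in\mathbb Z^d\setminus\{0\}$.

**Proof.** For a subspace $W$, call a $\sigma$-finite measure *$W$-smooth* if it has the form $f(w,y)\,dw\,\rho(dy)$ on $W\oplus W^\perp$, with $\rho$ finite. A finite measure is $W$-smooth exactly when translation by $W$ acts on it continuously in total variation. One direction is the continuity of translation in $L^1$, and the other follows by mollifying along $W$. Hence a measure that is both $W$-smooth and $W'$-smooth is $(W+W')$-smooth.

Every $\sigma$-finite measure $\nu$ splits uniquely into a $W$-smooth part $\nu_W$ and a part singular to all $W$-smooth measures. This splitting commutes with translations, countable sums and multiplication by densities.

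Choose $W$ maximal among the subspaces spanned by integer vectors for which $\nu_W\ne0$. The subspace $\{0\}$ is allowed, and for it $\nu_W=\nu$. Let $\nu'$ be a finite measure equivalent to $\nu$, and let $k\in\mathbb Z^d\setminus W$. The measure $\int_0^\infty\nu'(\cdot+ak)e^{-a}da$ is $\mathbb Rk$-smooth, so it is singular to $\nu_W$ by maximality. Thus $\nu(\cdot+ak)$ is singular to $\nu_W$ for almost every $a$. If $W=\{0\}$, this is the assertion.

Suppose $W\ne\{0\}$, and take $W$-smooth parts in the hypothesis. The terms with $k\notin W$ are dominated by $\nu_W$ and singular to it, so they vanish. For almost every $a$,
$$\nu_W=\hat L_a(\cdot/a)\sum_{k\in W\cap\mathbb Z^d}\nu_W(\cdot+ak).$$
Choose $a_0$ so that this holds on the whole countable set $A=(a_0+\mathbb Q)\cap(0,\infty)$. Write $\nu_W=f(w,y)\,dw\,\rho(dy)$. By Fubini's theorem there is a $y$ for which $f(\cdot,y)$ is not a.e. zero, has a finite first moment outside a ball, and satisfies the corresponding identity for all $a\in A$.

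Let the columns of a matrix $\Gamma$ be a basis of $W\cap\mathbb Z^d$. The functions $f(\Gamma x,y)$ and $g_a(x)=\hat L_a(\Gamma x+y/a)$ contradict Lemma 3 in dimension $\dim W$. ∎

We now prove the theorem. Suppose first that $F(b)=O(b^{-M})$ for every $M$. By (5), $I_\infty(m)=O(m^{-2p})$ for every $p$. It suffices to show that $I_r(m)\ge cm^{-2D}$, where $D=(2r)^d$.

Let $u\in[1/3,2/3]^d$ and $\epsilon(x)=e^{2\pi iu\cdot x}-\sum_{J_r}z_je^{2\pi ij\cdot x}$. Evaluations at $D+1$ distinct points are linearly independent on the polynomials of degree at most $D$. So some Taylor coefficient of $\epsilon$ of degree at most $D$ has modulus at least $c(1+|z|)$, uniformly in $u$. Fix a ball of positive $\mu$-measure. Since $\mu$ has a density, the Taylor polynomial of $\epsilon(\xi/m)$ has $L^2(\mu)$ norm at least $c(1+|z|)m^{-D}$ on this ball. The remainder is $O((1+|z|)m^{-D-1})$, and the bound follows.

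Suppose next that $b^MF(b)$ is unbounded for some $M>s$. Since $b^sF(b)\to0$, the function $F(b)\min(b^M,n^{M-s}b^s)$ attains its maximum at some $b_n$. The maxima tend to infinity, so $b_n\to\infty$. With $\kappa_n=1/F(b_n)$, maximality gives
$$\mu_n(|\xi|>1)=1,\qquad\mu_n(|\xi|>b)\le\max(b^{-M},b^{-s})\quad(b>0).\tag{10}$$
For $2p>M$ the measures $\eta_p\mu_n$ are bounded and tight on $\mathbb R^d\setminus\{0\}$. A subsequence yields a tangent $\nu$, and $\int_{|\xi|>1}|\xi|d\nu<\infty$ because $s>1$. Since $\mathcal M$ is nonlacunary, for every $a>0$ there are $m_n\in\mathcal M$ with $m_n/b_n\to a$.

If (i) fails, Lemma 1 applies with $\Delta=0$ and gives kernels $L_a$, all in one compact set, as in Lemma 4. That lemma shows that $G_a=1$ $\nu$-a.e. for almost every $a$. Fix $\xi\ne0$ in the support of $\nu$. By continuity, $\hat L_a(\xi/a)=1$ for almost every $a$. As $a\to0$ this contradicts the Riemann–Lebesgue lemma, which holds uniformly on compact sets of kernels.

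In case (ii), (10) gives $\mu_n(1<|\xi|\le2)\ge1/2$. The assumption on $\phi_X$ then bounds the densities of the $\mu_n$ below on the unit ball, uniformly in $n$. So $\nu$ dominates a positive multiple of Lebesgue measure there. Hence (6) holds for every $a$, and for $a<1$ the measure $\nu$ is not singular to all its translates $\nu(\cdot+ak)$, $k\ne0$. If (ii) failed, Lemmas 1 and 4 would contradict this. ∎

### Proof of theorem 2

By Daubechies (1988) there is a real, compactly supported $\varphi\in C^{2q}(\mathbb R)$ with orthonormal integer translates such that $|\hat\varphi|\le\hat\varphi(0)=1$ and $\hat\varphi(2x)=H(x)\hat\varphi(x)$, where $H$ is a trigonometric polynomial with $|H|\le1$. Let $X$ have the covariance
$$L(t)=\prod_{i=1}^d\int\varphi(x)\varphi(x-t_i)dx.$$
Then $\mu$ has density $\hat L(\xi)=\prod_i|\hat\varphi(\xi_i)|^2$, so (1) holds with $s=4q$.

We have $L(0)=1$ and $L(k)=0$ for $k\in\mathbb Z^d\setminus\{0\}$. For $m=2^j$, the relation for $\hat\varphi$ shows that $L$ is a finite linear combination of the functions $L(m\cdot-k)$. Evaluating at the points $k/m$ identifies the coefficients. After a translation we get, for all $l\in\mathbb Z^d$,
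$$L\Big(t-\frac lm\Big)=\sum_kL(mt-k)L\Big(\frac{k-l}m\Big).\tag{11}$$
These are the normal equations for $\hat X(t)=\sum_kL(mt-k)X(k/m)$. So $\hat X$ equals kriging wherever the sites that it uses lie in the cube.

If $|\hat\varphi(x)|=1$, then $|\hat\varphi(x/2^j)|=1$ for all $j$. As $|\hat\varphi|^2$ is real analytic and vanishes at infinity, this forces $x=0$. Also, $1-|\hat\varphi|^2$ vanishes to finite order at $0$. Hence, for some $p\ge2$,
$$K_L(x)\ge(1-\hat L(x))^2\ge\max_i(1-|\hat\varphi(x_i)|^2)^2\ge c\,\eta_p(x).$$

Take $r\ge p$ such that $L$ has radius $r$. Use $L$ on the cells at distance at least $r/m$ from the boundary, and the Lagrange rule of order $p$ elsewhere. Only finitely many kernels occur, so the sequence is stable. By (5), the average error on each boundary cell is at most $CQ(L;\mu,m)$, and these cells form a fraction $O(1/m)$ of all cells. Both $IMSE$ and $I_\infty(m)$ are therefore $(1+O(1/m))Q(L;\mu,m)$. ∎

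In the Example, $L(t)=\prod_i(1-|t_i|)_+$ is multilinear on the cells of every grid of mesh $1/m$. So (11) holds for every $m$, and the predictor uses only the corners of the cell.

### Proof of theorem 3

For the lower bound, suppose that $\Delta_r\le\theta^{2r}$ for all large $r$, where $0<\theta<1$. We show in three steps that $\theta\ge\lambda_N$.

*Step 1: analytic continuation.* Let $\nu$ be any tangent with infinite support, and let $f$ be the density of its absolutely continuous part. Call $a$ *good* if it is admissible and the support of $\nu$ is infinite modulo $a$. All but countably many $a$ are good. We claim that $f>0$ a.e. and that, for good $a$, $G_a$ has a version for which $G_a(ax)$ is analytic in the strip
$$2\pi|\operatorname{Im}x|<\log(1/\theta).\tag{12}$$

For good $a$, (6) holds for every $r$. For large $r$, Lemma 1 gives kernels $L_r$ of radius $r$ with
$$\int|\hat L_r(\xi/a)-G_a(\xi)|^2d\Pi_a\le\theta^{2r}Q^*(\nu,a).\tag{13}$$
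If $f=0$ a.e., Fubini's theorem shows that $\nu$ is singular to all $\nu(\cdot+ak)$, $k\ne0$, for almost every $a$. Then $Q^*(\nu,a)=0$, and so $Q(L_r;\nu,a)=0$. By (3), the span of $2r$ weight functions would contain $u\mapsto e^{2\pi iu\xi/a}$ for every $\xi$ in the support of $\nu$. This is impossible, so $f$ is not a.e. zero.

Put $\Phi_a=\sum_kf(\cdot+ak)$, and let $\delta(a)$ be the measure of $\{x\in[0,1]:\Phi_a(ax)=0\}$. By Lebesgue's density theorem, $\delta(a)\to0$ as $a\to0$. The function
$$P_r(x)=\sum_k|\hat L_{r+1}(x+k)-\hat L_r(x+k)|^2$$
is a trigonometric polynomial of degree at most $2r+1$, with mean $\|L_{r+1}-L_r\|_2^2$. By (13), $\int_0^1P_r(x)\Phi_a(ax)dx=O(\theta^{2r})$. If $\delta(a)<\delta<1/4$, Chebyshev's inequality gives $P_r=O(\theta^{2r})$ outside a subset of $[0,1]$ of measure $\delta$.

We use the Remez inequality of Erdélyi (1992): a real trigonometric polynomial of period $1$ and degree $n$ that is bounded by $1$ outside a subset of $[0,1]$ of measure $\delta\le1/4$ is bounded everywhere by $e^{C_1n\delta}$, where $C_1$ is an absolute constant. It gives
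$$\|L_{r+1}-L_r\|_2=O\big((\theta e^{C_1\delta})^r\big).$$
So $\hat L_r(x)$ converges locally uniformly for $2\pi|\operatorname{Im}x|<\log(1/\theta)-C_1\delta$. When this strip is nonempty, (13) shows that the limit gives a version of $G_a(ax)$.

For all small good $a$ we thus have $f=G_a\Phi_a$ a.e., with $G_a$ real analytic and nonzero. The set $\{f>0\}$ therefore has arbitrarily small periods, so $f>0$ a.e. Now $\delta(a)=0$ for every $a$, and letting $\delta\to0$ proves the claim.

*Step 2: a tangent with enough mass near zero.* Fix $s'$ with $2N-3<s'<s$, and put $U(j)=\log(2^{js'}F(2^j))$ for $j\ge0$. By (2) the increments of $U$ are bounded, and by (1), $U(j)\le C-cj$.

Say that $j$ is a crossing of the level $\ell$ if exactly one of $U(j)$, $U(j+1)$ exceeds $\ell$. Crossings of levels in $[-2Y,-Y]$ have $j=O(Y)$. The number of crossings, integrated over these levels, is therefore $O(Y)$. Hence there are levels $\ell_n\to-\infty$ with a bounded number of crossings.

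Pass to a subsequence on which this number is constant, and on which each gap between consecutive crossings is constant or tends to infinity. The crossings then form groups of bounded diameter that move apart. Since $U$ starts above $\ell_n$ and ends below it, one group is entered from above and left from below. Let $j_n$ be its first crossing. Then $U(j_n)=\ell_n+O(1)$ and $j_n\to\infty$. For each sufficiently large fixed $i$, we have $U(j_n-i)>\ell_n\ge U(j_n+i)$ for large $n$.

Take $b_n=2^{j_n}$ and $\kappa_n=1/F(b_n)$. For these $i$ and $n$,
$$c\,2^{is'}\le\mu_n(|\xi|>2^{-i})\le c_0^{-i},\qquad c_0^i\le\mu_n(|\xi|>2^i)\le C2^{-is'}.$$
The two bounds involving $c_0$ come from (2) and hold for all $i\ge0$ and all $n$. For large $p$, a subsequence yields a tangent $\nu$ with unbounded support and
$$\nu(|\xi|\ge2^{-i})\ge c\,2^{is'}\quad\text{for all large }i.\tag{14}$$

*Step 3: a power law tangent.* Apply Step 1 to this $\nu$. By Lebesgue's differentiation theorem there is a good $a$ with $f(a)>0$ such that $\nu(d\xi)-f(a)d\xi$ has total variation $o(\varepsilon)$ on $[a-\varepsilon,a+\varepsilon]$. Since $\Pi_a$ is periodic, on a punctured neighborhood of $0$ we have
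$$\nu(d\xi)=\frac{G_a(\xi)}{G_a(\xi+a)}\,\nu(a+d\xi).$$
As $G_a$ is analytic and nonnegative, the ratio is asymptotic to $c\xi^{-2l}$ for an integer $l$. So $\nu(\varepsilon<|\xi|\le2\varepsilon)$ has exact order $\varepsilon^{1-2l}$. Now (14) gives $2l-1\ge s'$, hence $l\ge N$. Finiteness of $\eta_p\nu$ gives $2l-1<2p$.

As $\varepsilon\to0$, the measures $\varepsilon^{2l-1}\nu(\varepsilon\,\cdot)$ converge to a positive multiple of $\xi^{-2l}d\xi$ on compact sets avoiding $0$. Summing the preceding estimate over dyadic annuli shows that the convergence is weak after multiplication by $\eta_p$. By a diagonal argument, $\xi^{-2l}d\xi$ is itself a tangent.

For this tangent $G_a(ax)=x^{-2l}/S_l(x)$, which has a pole at $(1+iy_l)/2$. By Step 1 the pole lies outside the strip (12). Hence $\theta\ge\lambda_l\ge\lambda_N$, by Lemma 2.

*Equality.* The density $(1+\omega^2)^{-N}$ satisfies (2), and (1) for all $s<2N-1$. For suitable $\kappa_m$, the measure $\mu_m=\kappa_m\mu(m\,\cdot)$ has density $(x^2+(2\pi m)^{-2})^{-N}$, which increases to the density of $\nu=x^{-2N}dx$. Applying (4) on each cell and then Fatou's lemma,
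$$\liminf\kappa_mI_\infty(m)\ge\liminf Q^*(\mu_m,1)\ge Q^*(\nu,1)>0.$$
The last quantity is finite by (5) with $p=N$.

Let $L$ have radius $r\ge N$. Using $L$ in the interior and the Lagrange rule of order $N$ near the boundary gives $\limsup\kappa_mI_r(m)\le Q(L;\nu,1)$. By (4),
$$\Delta_r\le C\int|\hat L-G|^2S_N\,dx,\qquad G(x)=x^{-2N}/S_N(x).\tag{15}$$

Write $G=\beta/E_N$, where $\beta(x)=(\sin\pi x/\pi x)^{2N}$ is the transform of a B-spline supported in $[-N,N]$, and $E_N(x)=(\sin\pi x/\pi)^{2N}S_N(x)$. The function $E_N$ is the Euler–Frobenius trigonometric polynomial. At all its zeros $e^{2\pi ix}$ is real and negative (Schoenberg, 1973). So $1/E_N$ is analytic for $|\operatorname{Im}x|<y_N/2$.

Choose a trigonometric polynomial $T$ with $1/E_N-T=O(x^{2N})$ at $0$. Then $1/E_N=T+H\sin^{2N}\pi x$, with $H$ periodic and analytic in the same strip. Let $H_r$ be the Fourier sum of $H$ of degree $r-2N$. For every $\theta>\lambda_N$ we have $\sup_{\mathbb R}|H-H_r|=O(\theta^r)$. For large $r$,
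$$\hat L=(T+H_r\sin^{2N}\pi x)\,\beta$$
defines a kernel of radius $r$, and $|\hat L-G|\le C\theta^r\beta\sin^{2N}\pi x$. Since $S_N(x)\sin^{2N}\pi x$ is bounded, (15) gives $\Delta_r=O(\theta^{2r})$. ∎

## References

[1] Benhenni, K. (2001). Reconstruction of a stationary spatial process from a systematic sampling. *IMS Lecture Notes–Monograph Series* 37.

[2] Blu, T. and Unser, M. (1999). Quantitative Fourier analysis of approximation techniques, Parts I and II. *IEEE Trans. Signal Process.* 47, 2783-2806.

[3] Daubechies, I. (1988). Orthonormal bases of compactly supported wavelets. *Comm. Pure Appl. Math.* 41, 909-996.

[4] Drasin, D. and Shea, D.F. (1972). Pólya peaks and the oscillation of positive functions. *Proc. Amer. Math. Soc.* 34, 403-411.

[5] Erdélyi, T. (1992). Remez-type inequalities on the size of generalized polynomials. *J. London Math. Soc.* 45, 255-264.

[6] Saito, N. and Beylkin, G. (1993). Multiresolution representations using the autocorrelation functions of compactly supported wavelets. *IEEE Trans. Signal Process.* 41, 3584-3590.

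[7] Schäfer, F., Sullivan, T.J. and Owhadi, H. (2021). Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. *Multiscale Model. Simul.* 19, 688-730.

[8] Schoenberg, I.J. (1973). Cardinal Spline Interpolation. SIAM, Philadelphia.

[9] Stein, M.L. (2002). The screening effect in kriging. *Ann. Statist.* 30, 298-323.

[10] Stein, M.L. (2011). When does the screening effect hold? *Ann. Statist.* 39, 2795-2819.

[11] Su, Y. and Cambanis, S. (1993). Sampling designs for estimation of a random process. *Stochastic Process. Appl.* 46, 47-89.
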